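\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand\cA{{\mathcal A}}
\newcommand\cF{{\mathcal F}}

\title{A short proof for group testing with smart elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Exactly one of $n$ elements is defective, and a query asks whether a given subset contains it. Suppose that all queries are fixed in advance, and that every element must name the defective after seeing only the answers to the queries it belongs to. Gerbner and Vizer proved that a smallest such query family $\cF_n$ satisfies
$$\lim_{n\to\infty}\frac{|\cF_n|}{\log_2 n}=\log_{3/2}2.$$
They deduced this from theorems of Frankl and F\"uredi and of Tolhuizen on cancellative families.

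We give a short proof that quotes neither theorem. A single weighted count shows that $m$ queries can serve at most $(3/2)^m$ elements. For the other direction we simplify the analysis of Tolhuizen's random construction to one union bound. In both directions the constant $3/2$ comes directly from the binomial theorem.
\end{abstract}

\section{Introduction}

\subsection{Basic definitions}

In \textit{combinatorial group testing} with one defective, an unknown element of $[n]=\{1,\dots,n\}$ has to be found using \textit{queries}. A query is a set $F\subseteq[n]$, and its answer reveals whether the defective lies in $F$. This note concerns the \textit{non-adaptive} problem, where the whole family $\cF$ of queries is chosen before any answer is given. The answers always determine the defective precisely when $\cF$ is \textbf{separating}, meaning that for all distinct $y,z\in[n]$ some query contains exactly one of $y$ and $z$.

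\subsection{Smart elements}

A \textbf{smart} element $x$ sees the answers to the queries in $\cF_x=\{F\in\cF:x\in F\}$. It \textbf{knows the defective} if $\cF_x$ is separating on $[n]$. The requirement that every element should know the defective comes from the work of Tapolcai et al.~\cite{TRHHS,TRHGHS} on failures in optical networks. They obtained the lower bound $1.62088\log_2 n$ on the number of queries. Gerbner and Vizer \cite{GV}, whose terminology we use, call the problem \textit{Model 2} when arbitrary subsets may be queried. Their main theorem says that the optimum in this model is $(1+o(1))\log_{3/2}n$, which is about $1.70951\log_2 n$.

Their proof translates the problem into extremal set theory, where the real work is done by two earlier theorems. We keep the translation and prove the two extremal bounds from scratch. The main simplification is in the bound showing that fewer queries cannot suffice, whose proof becomes one short paragraph. Only the proof is claimed as a contribution: all the estimates below can also be derived from known results.

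\medskip

\textbf{Structure of the paper.} Section 2 describes the extremal problem and the existing proofs. Section 3 contains the complete proof of the theorem of Gerbner and Vizer. In Section 4 we compare the arguments and identify the ideas taken from earlier work.

\section{Background on cancellative families}

\begin{defn}
A family $\cA\subseteq 2^{[m]}$ is \textbf{decodable} if
$$A\cap B\neq A\cap C\qquad\text{for all }A,B,C\in\cA\text{ with }B\neq C.$$
Here $A$ may coincide with $B$ or $C$. For $m\ge 0$, let $g(m)$ be the largest size of a decodable family in $2^{[m]}$.
\end{defn}

The case $A=B$ says that $\cA$ is \textbf{Sperner}: no member contains another. The case of three distinct sets says that the complements of the members form a \textbf{cancellative} family, that is, one without distinct $X,Y,Z$ satisfying $X\cup Y=X\cup Z$.

\subsubsection*{Known results and their proofs}

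We recall the following for comparison only. None of it is used in Section 3.

\medskip

\noindent $\bullet$ The upper bound used in \cite{GV} is the following.

\begin{thm}[Frankl, F\"uredi \cite{FF}]\label{ff}
For $m\ge 14$, a cancellative family in $2^{[m]}$ has at most $m(3/2)^m$ members.
\end{thm}

The proof splits the family according to the size $k$ of its members. There are at most $2^{m-k}$ members of size $k$, since they differ outside any one of them. For $m\ge 2k$, applying this inside a random $2k$-set gives the bound $2^k\binom mk/\binom{2k}{k}$. One then estimates the central binomial coefficients and sums over both ranges of $k$. Janzer \cite[Section 3]{J} gives a concise version with induction in place of the averaging.

A further product argument removes the factor $m$ for decodable families and gives $g(m)\le(3/2)^m$; see \cite{J,FH}. This inequality is also a special case of the sharp bound for cancellative pairs, which Fang and Huang \cite{FH} proved by matrix scaling and entropy, and Chang \cite{C} reproved using hypercontractivity.

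\medskip

\noindent $\bullet$ The matching construction comes from coding theory.

\begin{thm}[Tolhuizen \cite{T}]\label{tol}
For $1\le r\le m$ we have $g(m)\ge\gamma\binom mr2^{-r}$, where $\gamma=\prod_{j\ge1}(1-2^{-j})\approx0.2888$.
\end{thm}

Short accounts are given by F\"uredi \cite[Section 11]{F} and by Fang and Huang \cite[Section 3]{FH}. One takes a random binary $r\times m$ matrix, shows that any $r$ given columns form an invertible matrix with probability at least $\gamma$, and keeps the invertible $r$-sets of columns that have the most frequent sum.

\section{Model 2}

A family $\cF\subseteq2^{[n]}$ \textbf{solves} Model 2 if it has the following property.

\medskip

\textbf{Property:} $\cF_x$ is separating on $[n]$ for every $x\in[n]$.

\medskip

We begin with the translation from \cite{GV}, which amounts to transposing the incidence matrix.

\begin{fact}\label{dual}
Model 2 on $[n]$ can be solved with at most $m$ queries if and only if $n\le g(m)$.
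\end{fact}

\begin{proof}
Empty and repeated queries have no effect, so we may consider lists $F_1,\dots,F_m$ of exactly $m$ queries. These correspond bijectively to lists $A_1,\dots,A_n\subseteq[m]$, by $A_x=\{i:x\in F_i\}$. Some query contains $x$ and exactly one of $y,z$ if and only if $A_x\cap A_y\neq A_x\cap A_z$. Hence the queries solve Model 2 if and only if the $n$ sets $A_x$ are distinct and form a decodable family. Since every subfamily of a decodable family is decodable, such sets exist exactly when $n\le g(m)$.
\end{proof}

\begin{thm}\label{main}
For every $m\ge0$,
$$\frac{(3/2)^m}{4(m+1)}\le g(m)\le(3/2)^m.$$
\end{thm}

In particular $g$ is unbounded, so Model 2 has a solution for every $n$. We obtain the theorem of Gerbner and Vizer, together with explicit bounds.

\begin{cor}\label{limit}
For $n\ge2$, let $\cF_n\subseteq2^{[n]}$ be a smallest family solving Model 2, and put $m=|\cF_n|$. Then
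$$\frac{(3/2)^m}{6m}<n\le(3/2)^m,\qquad\text{and consequently}\qquad
\lim_{n\to\infty}\frac{|\cF_n|}{\log_2 n}=\log_{3/2}2.$$
\end{cor}

\subsection{Proofs of the bounds}

Both halves of Theorem \ref{main} use the identity
\begin{equation}\label{binom}
\sum_{T\subseteq[m]}2^{-|T|}=\sum_{r=0}^m\binom mr2^{-r}=(3/2)^m.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $\cA\subseteq2^{[m]}$ be decodable. Give each $T\subseteq[m]$ the weight $2^{-|T|}$, and share this weight equally among the members of $\cA$ that contain $T$, if there are any. Fix $A\in\cA$ and $T\subseteq A$. The members containing $T$ have distinct intersections with $A$, all lying between $T$ and $A$, so there are at most $2^{|A|-|T|}$ such members. Thus $A$ receives at least
$$\frac{2^{-|T|}}{2^{|A|-|T|}}=2^{-|A|}$$
from each of its $2^{|A|}$ subsets $T$, and so at least $1$ in total. Hence $|\cA|$ is at most the total weight, which is $(3/2)^m$ by \eqref{binom}.
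\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
By \eqref{binom} there is an $r\in\{0,\dots,m\}$ with $\binom mr2^{-r}\ge(3/2)^m/(m+1)$. Choose $v_1,\dots,v_m\in\mathbb{Z}_2^{r+1}$ independently and uniformly at random, and give each $A\subseteq[m]$ the color $c(A)=\sum_{i\in A}v_i$. Call a set \textit{good} if no proper superset of it in $[m]$ has the same color.

The good sets of any one color form a decodable family. Indeed, suppose that such sets satisfy $A\cap B=A\cap C$ and $B\ne C$. Then the symmetric difference $B\triangle C$ is non-empty and disjoint from $A$. So $A\cup(B\triangle C)$ is a proper superset of $A$ with color $c(A)+c(B)+c(C)=c(A)$, a contradiction.

A set of size $m-r$ has fewer than $2^r$ proper supersets. Each of them shares its color with probability $2^{-r-1}$, because the sum of the $v_i$ over a non-empty index set is uniformly distributed. The set is therefore good with probability at least $1/2$. It follows that some choice of the $v_i$ gives at least $\frac12\binom mr$ good sets. There are $2^{r+1}$ colors, and taking the most frequent one among the good sets yields
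\[
g(m)\ge\frac14\binom mr2^{-r}\ge\frac{(3/2)^m}{4(m+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{limit}]
As $n\ge2$, we have $m\ge1$. Fact \ref{dual} and the minimality of $m$ give $g(m-1)<n\le g(m)$, so both inequalities follow from Theorem \ref{main}. The second shows that $m\to\infty$ as $n\to\infty$. Taking logarithms gives
$$\log_2(3/2)-\frac{\log_2(6m)}{m}<\frac{\log_2n}{m}\le\log_2(3/2).$$
Hence $m/\log_2n$ tends to $1/\log_2(3/2)=\log_{3/2}2$.
\end{proof}

\section{Concluding remarks}

$\bullet$ Bounding a subfamily by counting its possible intersections with one member is, after complementation, the starting point of Frankl and F\"uredi \cite{FF}. The step that we have not seen elsewhere is to do this for all sets $T$ at once, with weights under which every member collects at least $1$ whatever its size. It removes the splitting by size, the two ranges of $k$ and the estimates of binomial coefficients from the proof of Theorem \ref{ff} for decodable families. It also gives the bound $(3/2)^m$ without a product argument.

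\medskip

$\bullet$ Coloring by random binary sums and passing to a popular color are Tolhuizen's ideas \cite{T}, and our lower bound is a variant of his proof. In fact, a set is good exactly when the vectors indexed by its complement are linearly independent. We use one extra coordinate and work with the maximal sets of a color. This dispenses with counting invertible matrices and bounding an infinite product, at the price of replacing $\gamma$ in Theorem \ref{tol} by $1/4$. The Sperner property, which is checked separately in \cite{GV}, is covered by the same argument as cancellativity. The union bound is the familiar isolation argument associated with Valiant and Vazirani \cite{VV}, and the complements of good sets are analogues of the minimal vectors of a linear code \cite{AB}.

\medskip

$\bullet$ Taking $r=\lfloor m/3\rfloor$ and using Stirling's formula improves the lower bound on $g(m)$ to order $(3/2)^m/\sqrt m$, as in \cite[Section 3]{FH}. This makes no difference to the limit. Our argument does not close the remaining factor $\sqrt m$, and it does not give the more general theorem of \cite{FH} on pairs of different families.

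\end{document}
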